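\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\cE{\mathcal{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{Support Estimation\\ with Symbol-Dependent Sampling Artifacts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The support size of a distribution with nonzero probabilities at least $1/k$ can be estimated from $\Theta(k/\log k)$ noiseless samples. In practice samples are repeated or lost, and how often this happens may depend on the symbol in an unknown way. We determine the cost of this dependence when only the total count of each symbol is observed and the allowed error is $\varepsilon k$, for a sufficiently small fixed $\varepsilon$. If each sample is recorded between $1$ and $d$ times, the sample complexity is
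\[
\Theta\Big(\frac{k}{(\log k)^{1/4}}\Big)\ \text{ for } d=2,\qquad
\Theta\Big(\frac{k}{\log\log k}\Big)\ \text{ for } d=3,\qquad
\Theta(k)\ \text{ for } d\ge4 .
\]
For the Poisson repeat channel, let each sample have its own hidden rate, arbitrarily correlated with its symbol and lying in a known interval whose endpoints have ratio $\rho$. Sublinear estimation is then possible if and only if $\rho\le3$. For $\rho<3$ the sample complexity is $k/(\log k)^{(3-\rho)/(2\rho)}$, up to constants if $\rho$ is rational and up to $o(1)$ in the exponent otherwise. We also find the sample complexity, up to constants, for every fixed finite set of multiplicities. It is governed by a lonely runner condition on that set.
\end{abstract}

\section{Introduction}

Counting the classes of a population from a sample that misses most of them is an old problem in ecology and linguistics~\cite{fisher,efron}. The main finding of its modern theory is that a sublinear sample is enough: if all nonzero probabilities are at least $1/k$, then order $k/\log k$ samples determine the support size to within a small multiple of $k$~\cite{vv,wy}. The estimators extrapolate from the numbers of symbols seen once, twice, and so on. These numbers change when samples are recorded more than once.

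Chien, Milenkovic and Nedich~\cite{cmn} introduced support estimation under such artifacts. They were motivated by the count of mutating sites in a viral genome, where some patients are sequenced repeatedly and other records are lost. In their model each sample is replaced by a $Poisson(\eta)$ number of copies, with one known $\eta$ for all samples. Their example suggests a harder question. Health workers are tested more often than other people, and they need not carry the same variants. The number of copies is then correlated with the symbol, and the statistician does not know how. Does sublinear estimation survive a sampling bias of this kind?

We show that it survives up to a sharp threshold, and we find the rates on both sides. Each sample carries a hidden repeat parameter from a known set $A$, and the law of this parameter may differ from symbol to symbol. Only the merged counts are observed. Take a small fixed accuracy $\varepsilon$. The possibility of one extra copy already reduces the gain over naive counting from $\log k$ to $(\log k)^{1/4}$. Two extra copies reduce it to $\log\log k$, and three reduce it to a constant. For Poisson repeats, the gain is unbounded exactly when the rates vary by a factor of at most three. All of these statements come from the geometry of the set
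\[
\{\theta\in\mathbb R:\ \cos t\theta\le0\ \text{ for all } t\in A\},
\]
which may contain an interval, consist of isolated points, or be empty. In the first and third cases we also obtain the optimal dependence on $\varepsilon$ for every finite set of integers $A$.

\paragraph{Prior work}
For noiseless samples, a nearly linear lower bound was proved in~\cite{rrss}, and the order $k/\log k$ is due to Valiant and Valiant~\cite{vv}. Wu and Yang~\cite{wy} found the sample complexity $\Theta(\frac{k}{\log k}\log^2\frac1\varepsilon)$ using Chebyshev polynomials and moment matching. The related testing problem was recently settled in~\cite{wang}. The closest work to ours is~\cite{cmn}. It designs polynomial estimators for a common known Poisson rate by semi-infinite programming and proves convergence of the discretized program, but does not determine the sample complexity. Repetitions within an ordered sequence are studied in~\cite{farnoud,wing} for distribution and missing mass estimation. Eriksson~\cite{eriksson} allows each observation to be a multiset. There the multisets are seen separately, so duplicates can be removed, which is impossible in our setting. Heterogeneity is also known to obstruct population size estimation when there are boundedly many capture occasions~\cite{link} or arbitrarily rare classes~\cite{mao}. Our lower bounds use neither feature.

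Several of our tools are borrowed. Obtaining linear estimators from duality and a three-circles or two-constants inequality follows~\cite{ms,pw}; see also~\cite{eriksson}. The reduction to testing two product priors follows~\cite{wy}. Those priors are usually built by matching moments in one variable. Here each symbol has a vector of intensities, and we build the priors from Cauchy integrals, using a quenching function in the spirit of Carleman~\cite{carleman}. To our knowledge, no sample complexity bounds beyond the noiseless lower bound and naive counting have been published for symbol-dependent repeats.

Section~\ref{sec:form} defines the model. Section~\ref{sec:an} analyzes the estimators and states the general classification. Section~\ref{sec:ex} treats bounded repeats and Poisson repeats. The remaining proofs are in the Supplement.

\section{Problem formulation and polynomial class estimators}\label{sec:form}

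Let $D_k$ be the set of distributions $P=(p_i)$ on a countable alphabet whose nonzero masses are at least $1/k$. Write $S=\sum_i\mathbf 1_{\{p_i>0\}}\le k$ for the support size.

\textbf{Symbol-dependent repeat channels. }Fix a nonempty compact set $A\subset(0,\infty)$, and put $m=\min A$ and $d=\max A$. Let $(X_l,\Theta_l)$, $1\le l\le n$, be i.i.d.\ pairs such that
\begin{equation}\label{eq:model}
X_l\sim P\in D_k,\qquad \Theta_l\in A\cup\{0\},\qquad \Pr(\Theta_l=0\mid X_l=i)\le\tfrac12\ \text{ whenever }p_i>0 .
\end{equation}
The joint law is otherwise arbitrary. Sample $l$ is recorded $Y_l$ times, according to one of two channels.
\begin{itemize}
\item In the \emph{direct channel}, $A$ is a finite set of integers and $Y_l=\Theta_l$.
\item In the \emph{Poisson channel}, $Y_l\sim Poisson(\Theta_l)$, independently given the pairs.
\end{itemize}
The estimator knows $n$, $k$, $A$ and the type of channel. It observes only the histogram $N'_i=\sum_lY_l\mathbf 1_{\{X_l=i\}}$. The value $\Theta_l=0$ models symbol-dependent deletion. Our upper bounds allow it and our lower bounds do not use it, so all results also hold if it is excluded. The model of~\cite{cmn} is the Poisson channel with $\Theta_l\equiv\eta$.

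The sample complexity $n^*(k,\varepsilon)$ is the least $n\ge1$ for which some estimator satisfies $\Pr(|\hat S-S|\ge\varepsilon k)\le0.1$ under every law obeying~\eqref{eq:model}. As in~\cite{cmn}, a $Poly(L)$ estimator has the form $\hat S=\sum_ig_L(N_i')$, where $g_L(0)=0$ and $g_L(j)=1$ for $j>L$. Counting the observed symbols is the case $L=0$.

Positive constants $c,C$ may change from line to line. They and the constants in $\asymp$ depend only on $A$, while those in $\asymp_\varepsilon$ may also depend on $\varepsilon$.

\section{Estimator analysis and matching lower bounds}\label{sec:an}

Associate with symbol $i$ the measure $\lambda=n\Pr(X_1=i,\Theta_1\in\cdot\,)$ restricted to $A$. If $p_i>0$, its total mass $|\lambda|$ is at least $n/(2k)$. Suppose for the moment that the number of samples is $Poisson(n)$. The count $N'$ of the symbol is then compound Poisson, and
\begin{equation}\label{eq:gf}
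\E\, z(\xi)^{N'}=F_\lambda(\xi):=\exp\Big(-\int_A(1-e^{t\xi})\,d\lambda(t)\Big),
\end{equation}
where $z(\xi)=e^\xi$ for the direct channel and $z(\xi)=1+\xi$ for the Poisson channel. Define
\[
K=\{\xi\in\mathbb C:|\xi+1|\le\tfrac12\},\qquad
\Omega=\{\xi\in\mathbb C:\re e^{t\xi}\le1\text{ for all }t\in A\}.
\]
On $K$ we have $|z(\xi)|\le2/3$, so $F_\lambda(\xi)$ has a bounded unbiased estimator. On $\Omega$ we have $|F_\lambda|\le1$ for every $\lambda$. An absent symbol has $F_0\equiv1$. We therefore extrapolate from $K$ to a part of $\Omega$ where $F_\lambda$ is small for all present symbols, at least on average. Below, $\|\cdot\|_K$ and $\|\cdot\|_\Omega$ are supremum norms.

\begin{lemma}\label{lem:est}
Let $k$ be sufficiently large, $n\le k^{9/8}$, $0<\varepsilon<1$ and $8\log(4/\varepsilon)/\log k\le\omega\le1$. Suppose that a probability measure $\sigma$ with compact support in $\Omega$ satisfies:
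\begin{enumerate}
\item[(i)] $|F|\le\|F\|_K^{\omega}$ on the support of $\sigma$, for every entire $F$ with $\|F\|_\Omega\le1$;
\item[(ii)] $|\int F_\lambda\,d\sigma|\le\varepsilon/4$ whenever $|\lambda|\ge n/(2k)$.
\end{enumerate}
Then a $Poly(\lceil\log k\rceil)$ estimator using exactly $n$ samples satisfies $\Pr(|\hat S-S|\ge\varepsilon k)\le0.1$ under~\eqref{eq:model}.
\end{lemma}

The set $\Omega$ contains the left half-plane. It also contains each horizontal line whose height lies in
\[
\cE(A)=\{\theta\in\mathbb R:\cos t\theta\le0\text{ for all }t\in A\}.
\]
How far one can extrapolate depends on the width of $\Omega$ around these lines. If $A$ is a finite set of integers, then modulo $2\pi$ the set $\cE(A)$ is a finite union of closed arcs and points, and there are three cases.
\begin{enumerate}
\item[(a)] $\cE(A)$ contains a nondegenerate interval. Let $w$ be the largest length of such an interval.
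\item[(b)] $\cE(A)$ is nonempty and discrete. Put $w=0$. Let $t_*$ be the least $t\in A$ such that some point of $\cE(A)$ lies in a nondegenerate interval contained in $\cE(A\cap(t,\infty))$. Here $\cE(\emptyset)=\mathbb R$.
\item[(c)] $\cE(A)$ is empty.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $A$ be a finite set of positive integers, and consider either channel. There are $\varepsilon_0>0$ and $k_0$, depending only on $A$, such that for $k\ge k_0$ and $1/k\le\varepsilon\le\varepsilon_0$,
\[
n^*(k,\varepsilon)\asymp
\begin{cases}
k\log\frac1\varepsilon\,\Big(\dfrac{\log(1/\varepsilon)}{\log k}\Big)^{mw/\pi}&\text{in case (a)},\\[2mm]
k\log\frac1\varepsilon&\text{in case (c)}.
\end{cases}
\]
In case (b), for each fixed $0<\varepsilon\le\varepsilon_0$ and all sufficiently large $k$,
\[
n^*(k,\varepsilon)\asymp_\varepsilon\frac{k}{(\log\log k)^{m/t_*}} .
\]
All three rates are attained by $Poly(\lceil\log k\rceil)$ estimators.
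\end{theorem}

\begin{remark}
Think of runners with speeds $t\in A$ who start together on a circular track of length one. Then $\theta\in\cE(A)$ means that at time $\theta/2\pi$ all runners are at distance at least $1/4$ from the start. The lonely runner theorem for three speeds~\cite{bw,cusick} says that such a time exists for any three positive integers. So, for fixed $\varepsilon$, any set of at most three multiplicities permits estimation from $o(k)$ samples.
\end{remark}

The lower bounds rest on writing the count of an absent symbol, approximately, as a signed mixture of counts of present symbols. For a complex measure $\mu$ on $\mathbb R_+^A$ and $R\ge1$, put
\[
\hat\mu(z)=\int\exp\Big(-\sum_{j\in A}\lambda_j(1-z^j)\Big)d\mu(\lambda)\quad(|z|\le1),
\qquad
\|\mu\|_R=\int(1+R^m|\lambda|)\,d|\mu|(\lambda),
\]
where $|\lambda|=\sum_j\lambda_j$. Let $\|\hat\mu\|_1$ be the sum of the absolute values of the Taylor coefficients of $\hat\mu$. Convolution of measures corresponds to multiplication of transforms. Both norms are submultiplicative, and $\|\hat\mu\|_1\le\|\mu\|_R$.

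\begin{theorem}\label{thm:mix}
Let $A$ be a finite set of positive integers with $\gcd A=1$. There are constants $R_0,C_0\ge1$ and $c>0$ such that for each $R\ge R_0$, some real measure $f$ supported on $\{|\lambda|\ge R^{-m}\}$ satisfies
\[
\|f\|_R\le C_0,\qquad\|1-\hat f\|_1\le e^{-T(R)},\qquad
T(R)=\begin{cases}cR^{\pi/w}&\text{in case (a)},\\ \exp(cR^{t_*})&\text{in case (b)},\\ \infty&\text{in case (c)}.\end{cases}
\]
\end{theorem}

It is essential that $C_0$ does not depend on $R$, since this lets the two hard populations differ by a constant fraction of $k$ symbols. In case (c) the identity $\hat f=1$ is exact.

\section{Bounded repeats and Poisson repeats}\label{sec:ex}

Table~\ref{tab} lists some instances of Theorem~\ref{thm:main}. When $A$ is a full range of values, only the ratio of its endpoints affects the rate.

\begin{table}[ht]
\centering
\caption{Order of the sample complexity for small fixed $\varepsilon$. The set $\cE(A)$ is even and $2\pi$-periodic. The first row is the noiseless rate of~\cite{vv,wy}.}\label{tab}
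\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
$A$&$\cE(A)\cap[0,\pi]$&$n^*$\\ \midrule
$\{1\}$&$[\pi/2,\pi]$&$k/\log k$\\
$\{1,2\}$&$[\pi/2,3\pi/4]$&$k/(\log k)^{1/4}$\\
$\{1,2,3\}$&$\{\pi/2\}$&$k/\log\log k$\\
$\{1,\dots,d\}$, $d\ge4$&$\emptyset$&$k$\\ \midrule
$\{2,3\}$&$[\pi/4,\pi/2]$&$k/(\log k)^{1/2}$\\
$\{1,3\}$&$\{\pi/2\}\cup[5\pi/6,\pi]$&$k/(\log k)^{1/3}$\\
$\{1,3,5,7\}$&$\{\pi/2\}\cup[13\pi/14,\pi]$&$k/(\log k)^{1/7}$\\ \bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:range}
Consider the direct channel with $A=\{m,m+1,\dots,d\}$, or the Poisson channel with the real interval $A=[m,d]$. Put $\rho=d/m$. There are $\varepsilon_0>0$ and $k_0$, depending only on $A$, such that for $k\ge k_0$ and $1/k\le\varepsilon\le\varepsilon_0$,
\[
n^*(k,\varepsilon)\asymp
\begin{cases}
k\log\frac1\varepsilon\,\Big(\dfrac{\log(1/\varepsilon)}{\log k}\Big)^{\frac{3-\rho}{2\rho}}&\text{if $\rho<3$ is rational},\\[2mm]
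k\log\frac1\varepsilon&\text{if }\rho>3 .
\end{cases}
\]
If $\rho=3$, then $n^*(k,\varepsilon)\asymp_\varepsilon k/\log\log k$ for each fixed $0<\varepsilon\le\varepsilon_0$ and large $k$. If $\rho<3$ is irrational, the displayed upper bound holds, and the lower bound holds with any exponent $\alpha>\frac{3-\rho}{2\rho}$. In that lower bound the implied constant, $\varepsilon_0$ and $k_0$ also depend on $\alpha$.
\end{theorem}

For irrational $\rho$, the $o(1)$ in the abstract is thus a term that vanishes as $k\to\infty$ and then $\varepsilon\to0$. We do not prove that it vanishes at a single fixed $\varepsilon$.

\begin{proof}
Take the direct channel first. If $m=d$, then $w=\pi/m$, as required. Let $m<d$. Then $A$ contains an even number, so $\pi\notin\cE(A)$. For $0\le\theta<\pi$, consecutive multiples of $\theta$ cannot jump over an open interval of length $\pi$. Hence $\theta\in\cE(A)$ exactly when $m\theta,\dots,d\theta$ all lie in one interval on which the cosine is nonpositive, that is, when
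\[
\frac{\pi/2+2\pi l}{m}\le\theta\le\frac{3\pi/2+2\pi l}{d}\quad\text{for some integer }l\ge0 .
\]
The difference between the right and left sides decreases strictly with $l$. So $\rho>3$ gives case (c), and $\rho<3$ gives case (a) with $mw/\pi=\frac3{2\rho}-\frac12$. If $\rho=3$, the only solution is $\pi/(2m)$. It is an endpoint of $[\frac\pi{2m+2},\frac\pi{2m}]\subset\cE(A\setminus\{m\})$, so we are in case (b) with $t_*=m$. Theorem~\ref{thm:main} now applies.

For the Poisson channel, the upper bounds are proved in Section~\ref{sec:upper}. For the lower bounds, take integers $m'\le d'$ with $d'/m'\le\rho$, and put $\eta=m/m'$. Start with the output of the direct channel on $\{m',\dots,d'\}$, and replace each count $N_i'$ by an independent $Poisson(\eta N_i')$ variable. This produces the output of the Poisson channel with rates $\eta\Theta_l\in[m,d]\cup\{0\}$, so the lower bound for the direct channel transfers. Choose $d'/m'=\rho$ if $\rho\le3$ is rational, $d'/m'\in(3,\rho]$ if $\rho>3$, and $d'/m'$ close to $\rho$ otherwise.
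\end{proof}

\begin{remark}
The case $\rho=1$ shows that the model of~\cite{cmn} has sample complexity $\Theta(\frac k{\log k}\log^2\frac1\varepsilon)$ for each fixed $\eta$. Our lower bounds for $\rho>1$ let different samples of one symbol have different rates, as in the example of health workers. If each symbol is required to have a single rate, the upper bounds still hold, but we do not claim that they are tight. We also leave open the dependence on $\varepsilon$ in case (b).
\end{remark}

\clearpage
\section*{Supplement}

We twice use the fact that $Binomial(n,p)$ and $Poisson(np)$ are within total variation distance $p$ of each other~\cite{bh}.

\section{Proof of Lemma~\ref{lem:est}}

Put $\tau=\varepsilon/4$ and $B=k^{1/8}$. The assumption on $\omega$ gives $B^{-1}\le B^{-\omega}\le\tau$. Every entire $F$ that is bounded on $\Omega$ satisfies
\[
\Big|\int F\,d\sigma\Big|\le\tau\|F\|_\Omega+B\|F\|_K .
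\]
To see this, normalize $\|F\|_\Omega=1$. If $\|F\|_K\le1/B$, use (i). Otherwise the second term exceeds one.

Embed these functions diagonally in $\ell^\infty(\Omega)\oplus C(K)$, with the norm $\tau\|\cdot\|_\Omega+B\|\cdot\|_K$. The Hahn--Banach and Riesz theorems give a complex measure $\Lambda$ on $K$, of total variation at most $B$, with
\[
\Big|\int F\,d\Lambda-\int F\,d\sigma\Big|\le\tau\|F\|_\Omega\quad\text{for all such }F.
\]
Let $c_j=\re\int z(\xi)^j\,d\Lambda(\xi)$. Then $|c_j|\le B(2/3)^j$, and the choice $F=1$ gives $|c_0-1|\le\tau$. By~\eqref{eq:gf} and (ii), the Poissonized count of a present symbol satisfies $|\E c_{N'}|\le2\tau$.

Let $L=\lceil\log k\rceil$ and define the estimator by $g_L(j)=1-c_j$ for $1\le j\le L$. Since $B(2/3)^L\le B^{-1}\le\tau$, we have $|g_L(j)-1+c_j|\le\tau$ for all $j\ge0$. Thus $|\E g_L(N')-1|\le3\tau$ in the Poissonized model. Also $|g_L|\le2B$.

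With exactly $n$ samples, the number of draws of symbol $i$ is $Binomial(n,p_i)$. This changes $\E g_L(N_i')$ by at most $4Bp_i$, so the bias of $\hat S$ is at most $3\tau k+4B$. Changing one triple $(X_l,\Theta_l,Y_l)$ changes $\hat S$ by at most $8B$. The Efron--Stein inequality then bounds the variance by $32nB^2\le32k^{11/8}$. Since $\tau k\ge k^{7/8}$, Chebyshev's inequality gives $|\hat S-S|<4\tau k$ with probability at least $0.9$ for large $k$. \qed

\section{Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:range}}\label{sec:upper}

Each sample produces a copy of a given present symbol with probability at least $(1-e^{-m})/(2k)$. The expected number of missed symbols is therefore at most $ke^{-cn/k}$. By Markov's inequality, naive counting succeeds with $n=O(k\log\frac1\varepsilon)$ for every $A$. This settles case (c) and the case $\rho>3$. For the other cases we verify condition (i) as follows.

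\begin{lemma}\label{lem:strip}
Let $\Phi$ be holomorphic near the half-strip $\{\re v\ge x_0,\ 0\le\im v\le b\}$. Suppose that it maps the half-strip into $\Omega$, and its left edge into $\{\re\xi<0\}$. There is $c\in(0,1]$, depending on $\Phi$ and the half-strip, such that every entire $F$ with $\|F\|_\Omega\le1$ satisfies
\[
|F(\Phi(x+ib/2))|\le\|F\|_K^{\,c\exp(-\pi(x-x_0)/b)}\qquad(x\ge x_0).
\]
\end{lemma}

\begin{proof}
We may assume $F\not\equiv0$. The image of the left edge is a compact subset of the open left half-plane, where $|F|\le1$. By the two-constants theorem, $|F|\le\|F\|_K^c$ on this image. Hence the subharmonic function
\[
\log|F(\Phi(x+iy))|-c\,e^{-\pi(x-x_0)/b}\sin(\pi y/b)\log\|F\|_K
\]
is nonpositive on the boundary of the half-strip. It is bounded above, so it is nonpositive inside by the Phragm\'en--Lindel\"of principle.
\end{proof}

\subsection{When $\cE(A)$ contains an interval}

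Let $A$ be compact and $[\theta_1,\theta_1+w]\subset\cE(A)$ with $w>0$. This covers case (a). It also covers $A=[m,d]$ with $\rho<3$, using the interval $[\frac\pi{2m},\frac{3\pi}{2d}]$.

For $R\ge1$, let $\sigma$ be the point mass at $\xi_R=\log R+i(\theta_1+w/2)$. Lemma~\ref{lem:strip} with $\Phi(v)=v+i\theta_1$, $x_0=-1$ and $b=w$ gives (i) with $\omega=cR^{-\pi/w}$. For $t\in A$, the cosine is nonpositive on $[t\theta_1,t\theta_1+tw]$. Hence $tw\le\pi$ and $\cos t(\theta_1+w/2)\le-\sin(mw/2)$. It follows that
\[
|F_\lambda(\xi_R)|\le\exp(-c|\lambda|R^m).
\]
Choose $R=c'(\log k/\log\frac1\varepsilon)^{w/\pi}$, with $c'$ small enough for the condition on $\omega$ in Lemma~\ref{lem:est}. If $R\ge1$, then (ii) holds for $n=\lceil CkR^{-m}\log\frac1\varepsilon\rceil$, which is the claimed rate. If $R<1$, then $\log\frac1\varepsilon\asymp\log k$, and naive counting attains the claimed rate.

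\subsection{The critical case}

In case (b), by symmetry, there is $\theta_0\in\cE(A)$ such that $\cE(A\cap(t_*,\infty))$ contains a nondegenerate interval with left endpoint $\theta_0$. For $A=[m,3m]$, put $t_*=m$ and $\theta_0=-\pi/(2m)$. In both situations, all sufficiently small $\varphi\ge0$ and all $t\in A$ satisfy
\begin{equation}\label{eq:cos}
\cos t(\theta_0+\varphi/t_*)\le C\varphi,\qquad\text{and}\qquad
\cos t(\theta_0+\varphi/t_*)\le0\ \text{ if }t>t_*(1+2\varphi).
\end{equation}
Let $\Phi(v)=i\theta_0+(\log v)/t_*$ on the half-strip with $x_0=1/2$ and a small height $b$. There $\varphi=\arg v\le2b/|v|$, and
\[
\re e^{t\Phi(v)}=|v|^{t/t_*}\cos t(\theta_0+\varphi/t_*).
\]
If $t\le t_*(1+2\varphi)$, then $|v|^{t/t_*}\le C|v|$. So~\eqref{eq:cos} gives $\re e^{t\Phi(v)}\le Cb$ for all $t\in A$. For small $b$, the half-strip is thus mapped into $\Omega$. On its left edge $|v|<1$, so Lemma~\ref{lem:strip} applies.

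Put $x_1=\frac b{4\pi}\log\log k$. Let $\sigma$ be the image under $\Phi$ of the uniform law on $[x_1,2x_1]+ib/2$. Then (i) holds with $\omega=c(\log k)^{-1/2}$, which is enough for fixed $\varepsilon$ and large $k$.

We obtain (ii) from oscillation. Move the segment down to the real axis by Cauchy's theorem. This shows that $\int F_\lambda\,d\sigma$ differs by at most $b/x_1$ from
\[
e^{-|\lambda|}\int_1^2e^{IQ_\nu(s)}\,ds,\qquad Q_\nu(s)=\int_A s^{t/t_*}e^{it\theta_0}\,d\nu(t).
\]
Here $I=\int x_1^{t/t_*}d\lambda(t)\ge|\lambda|x_1^{m/t_*}$, and $d\nu=I^{-1}x_1^{t/t_*}d\lambda$ is a probability measure on $A$. Note that $\re Q_\nu\le0$.

We claim that $\int_1^2e^{IQ_\nu}ds\to0$ as $I\to\infty$, uniformly in $\nu$. By weak compactness, it suffices to treat sequences $I_l\to\infty$ and $\nu_l\to\nu$. Then $Q_{\nu_l}\to Q_\nu$ in $C^2[1,2]$. The function $Q_\nu$ is analytic on $(0,\infty)$ and tends to $0$ at $0$. It is not identically zero, by uniqueness of Laplace transforms. So it is nonconstant, and $Q_\nu'$ has finitely many zeros in $[1,2]$. Remove open intervals of arbitrarily small total length around them. The integrand has modulus at most one on these intervals. On the rest of $[1,2]$, one integration by parts bounds the integral by $O(1/I_l)$. This proves the claim.

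Consequently (ii) holds for large $k$ with $n=\lceil C_\varepsilon kx_1^{-m/t_*}\rceil$, and Lemma~\ref{lem:est} finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:mix}}

Throughout, $R$ is large and constants do not depend on $R$. We say that a function has \emph{cost at most $M$} if on $|z|\le1$ it equals $\hat\mu$ for a complex measure $\mu$ supported on $\{|\lambda|\ge R^{-m}\}$ with $\|\mu\|_R\le M$. We must approximate the constant $1$ by a function of bounded cost. Taking the real part of the measure at the end increases neither its norm nor the error. The measures below are explicit and depend measurably on their parameters, so the cost of an integral is at most the integral of the costs.

\subsection{Cauchy kernels}

Let $\Sigma$ be the additive semigroup generated by $A\cup\{0\}$. Since $\gcd A=1$, it contains all integers from some $J\ge1$ onwards. Define
\[
\psi_j(z)=\frac1{1+R^{-j}(1-z^j)},\qquad
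\psi(z)=e^{-R^{-m}(1-z^m)}\prod_{j\in A}\psi_j(z)^{J+d}.
\]
The exponential factor is the transform of the unit mass at the point $R^{-m}$ of the $m$-th axis, which has norm $2$. The function $\psi_j$ is the transform of the exponential law with mean $R^{-j}$ on the $j$-th axis, which has norm at most $2$. Further, $(z/R)^j\psi_j=(1+R^{-j})\psi_j-1$ is the transform of a measure of norm at most $5$. Multiplying such factors, we find that
\begin{equation}\label{eq:mono}
(z/R)^l\psi(z)\ \text{ has cost at most $C$ for every }l\in\Sigma\text{ with }l\le J+d .
\end{equation}

For $|\zeta|>1$, put $\varrho=\varrho(\zeta)=\max(R,|\zeta|)$ and
\[
G_\zeta(z)=\frac{(z/R)^J\psi(z)}{\zeta-z}.
\]

\begin{lemma}\label{lem:ker}
If $\re\zeta^j\ge\max(2,\beta\varrho^j)$ for some $j\in A$ and $0<\beta\le1$, then $G_\zeta$ has cost at most $C/(\beta^2\varrho)$.
\end{lemma}

\begin{proof}
For $|z|\le1$,
\[
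\frac1{\zeta-z}=\Big(\sum_{l=0}^{j-1}\zeta^{j-1-l}z^l\Big)\int_0^\infty e^{-s(\zeta^j-1)}e^{-s(1-z^j)}\,ds .
\]
By~\eqref{eq:mono}, the sum multiplied by $(z/R)^J\psi$ has cost at most $C\varrho^{j-1}$. Put $a=\re\zeta^j-1\ge\beta\varrho^j/2$. The integral is the transform of a measure on the $j$-th axis with norm $a^{-1}+R^ma^{-2}\le6\beta^{-2}\varrho^{-j}$.
\end{proof}

The function $1/\psi$ is entire and bounded by $C$ on $|z|\le R$. Its Taylor coefficients $a_l$ vanish for $l\notin\Sigma$ and satisfy $|a_l|\le CR^{-l}$. Multiplying Taylor's formula with Cauchy remainder by $\psi$ gives
\begin{equation}\label{eq:one}
1=\sum_{l<J}a_lz^l\psi(z)+\frac1{2\pi i}\oint_{|u|=R}\frac{(R/u)^J}{\psi(u)}\,G_u(z)\,du .
\end{equation}
The sum has bounded cost by~\eqref{eq:mono}. In case (c), compactness gives $\max_{j\in A}\cos j\theta\ge c$ for all $\theta$. Every $G_u$ in~\eqref{eq:one} then has cost at most $C/R$, so the constant $1$ has bounded cost. This proves case (c).

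In the other cases, Lemma~\ref{lem:ker} gives no such bound when $\arg u$ is near $\cE=\cE(A)$. We will move those poles to the boundary of a suitable domain.

\subsection{The domain}

The zeros of $\cos j\theta$ are simple. So there is $c_0>0$ with
\begin{equation}\label{eq:dist}
\max_{j\in A}\cos j\theta\ge c_0\dist(\theta,\cE)\qquad(\theta\notin\cE).
\end{equation}
Fix $\delta_0>0$ so small that, modulo $2\pi$, the closed $3\delta_0$-neighborhoods of the components of $\cE$ are disjoint and miss $0$. In case (b), minimality of $t_*$ implies that each point of $\cE$ is isolated in $\cE(A\cap[t_*,\infty))$. After decreasing $\delta_0$ and $c_0$, we may therefore restrict the maximum in~\eqref{eq:dist} to $j\ge t_*$ whenever $\dist(\theta,\cE)\le2\delta_0$. In case (a), set $t_*=1$ for the rest of this section, so that the same statement holds.

Let $r_0=\max(4,2/(c_0\delta_0))$. For $r\ge r_0$ define
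\[
s(r)=\begin{cases}\min(1,r/R)&\text{in case (a)},\\ \min(1,(2r/R-1)_+)&\text{in case (b)},\end{cases}
\]
\[
\delta(r)=\delta_0\big((r_0/r)^{t_*}+s(r)\big),\qquad\gamma(r)=\max(s(r),1/R),
\]
and let
\[
U=\{|\zeta|<r_0\}\cup\{re^{i\theta}:r\ge r_0,\ \dist(\theta,\cE)<\delta(r)\}.
\]
Since $\delta\le2\delta_0$, this is a disc with finitely many disjoint unbounded arms attached, and it is simply connected. Its boundary is piecewise smooth. As $r|\delta'(r)|\le C$,
\begin{equation}\label{eq:len}
\int_{\partial U}\varrho(\zeta)^{-2}\,|d\zeta|\le C/R .
\end{equation}

We claim that
\begin{equation}\label{eq:bd}
G_\zeta\ \text{ has cost at most }\ C\,\gamma(|\zeta|)^{-2d-2}/\varrho\qquad(\zeta\in\partial U).
\end{equation}
Write $\zeta=re^{i\theta}$. Then $\dist(\theta,\cE)\ge\delta(r)$, with equality if $r>r_0$. So $\re\zeta^j\ge c_0r^j\delta(r)$ for some $j\in A$, and we can take $j\ge t_*$ if $r>r_0$. In either situation $\re\zeta^j\ge c_0\delta_0r_0\ge2$. By Lemma~\ref{lem:ker}, it remains to show that $\re\zeta^j\ge c\gamma^{d+1}\varrho^j$.
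\begin{itemize}
\item In case (a), this follows from $r=\gamma\varrho$ and $\delta\ge\delta_0\gamma$.
\item In case (b) with $\gamma>1/R$, it follows from $r\ge\varrho/2$ and $\delta\ge\delta_0\gamma$.
\item In case (b) with $\gamma=1/R$, we have $\varrho=R$ and $\gamma^{d+1}\varrho^j\le1$.
\end{itemize}
This proves~\eqref{eq:bd}.

\subsection{The quenching function}

\begin{lemma}\label{lem:q}
Put $T_0=R^{\pi/w}$ in case (a), and $T_0=\exp(c_1R^{t_*})$ in case (b), with $c_1>0$ small enough. There is a bounded holomorphic function $q$ on $U$ such that
\begin{enumerate}
\item[(1)] its boundary values satisfy $|q(\zeta)|\le\gamma(|\zeta|)^{2d+2}$;
\item[(2)] $|q(z)|\le e^{-cT_0}$ for $|z|\le2$;
\item[(3)] $|q(u)|\ge c$ for all $u\in U$ with $|u|=R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h$ be the bounded harmonic function on $U$ with boundary values
\[
(2d+2)\log\frac1{\gamma(|\zeta|)}+T_0\,(2-|\zeta|/r_0)_+ .
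\]
These are continuous and nonnegative, and they vanish for $|\zeta|\ge R$. Put $q=e^{-h-i\tilde h}$, where $\tilde h$ is a harmonic conjugate of $h$. Then $|q|\le1$ and (1) holds. The arc $\{r_0e^{i\theta}:|\theta|\le\delta_0\}$ lies in $\partial U$, and $h\ge T_0$ on it. The Poisson formula in the disc of radius $r_0\ge4$ gives (2).

For (3), fix $u$. Let $H(y)$ be the harmonic measure of $\partial U\cap\{|\zeta|\le y\}$ in $U$, seen from $u$. We use the Ahlfors--Beurling estimate~\cite[Theorem IV.6.1]{gm}: if for each $x\in(x',x'')$ a vertical crosscut of length $\vartheta(x)$ separates a point with real part $x'$ from a boundary set in $\{\re\ge x''\}$, then the harmonic measure of that set at that point is at most $\frac8\pi\exp(-\pi\int_{x'}^{x''}dx/\vartheta(x))$. Apply it, in the coordinate $-\log\zeta$, to the part beyond radius $y$ of the arm containing $u$. The maximum principle then gives
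\begin{equation}\label{eq:ahl}
H(y)\le\frac8\pi\exp\Big(-\pi\int_y^R\frac{dr}{r\,(w+2\delta(r))}\Big)\qquad(r_0\le y<R).
\end{equation}
Let $H^*(x)$ be the harmonic measure of $\{\zeta\in\partial U:\gamma(|\zeta|)<x\}$. Then
\begin{equation}\label{eq:hu}
h(u)\le T_0H(2r_0)+(2d+2)\int_0^1H^*(x)\,\frac{dx}x .
\end{equation}

In case (a), we have $1/(w+2\delta)\ge1/w-2\delta/w^2$ and $\int_{r_0}^R\delta(r)\,dr/r\le2\delta_0$. So~\eqref{eq:ahl} gives $H(y)\le C(y/R)^{\pi/w}$. Hence $T_0H(2r_0)\le C$ and $H^*(x)\le Cx^{\pi/w}$.

In case (b), we have $w=0$, and $\delta(r)=\delta_0(r_0/r)^{t_*}$ for $r\le R/2$. Integrating over $[2r_0,R/2]$ in~\eqref{eq:ahl} gives $H(2r_0)\le C\exp(-c_1R^{t_*})=C/T_0$ for small $c_1$. Next, $H^*(x)=0$ for $x\le1/R$. If $r=(1+y)R/2$ with $1/R\le y\le1$, then $\delta(r)\le\delta_0(2r_0+1)y$ and $dr/r\ge dy/2$. Thus for $1/R<x<1$,
\[
H^*(x)\le H\big((1+x)R/2\big)\le C\exp\Big(-c\int_x^1\frac{dy}y\Big)=Cx^c .
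\]
In both cases~\eqref{eq:hu} gives $h(u)\le C$, which is (3).
\end{proof}

\subsection{Moving the poles}

Let $\Gamma$ be the set of $u$ with $|u|=R$ and $\dist(\arg u,\cE)<\delta_0/4$. On the rest of the circle, $G_u$ has cost at most $C/R$ by~\eqref{eq:dist} and Lemma~\ref{lem:ker}.

Let $u\in\Gamma$. Since $\delta(r)\ge\delta_0/2$ for $r\ge3R/4$, the domain $U$ contains the disc of radius $cR$ about $u$. Hence $|\zeta-u|\ge c\varrho(\zeta)$ on $\partial U$. Define
\[
\tilde G_u(z)=\frac1{2\pi i\,q(u)}\int_{\partial U}\frac{q(\zeta)}{\zeta-u}\,G_\zeta(z)\,d\zeta .
\]
By~\eqref{eq:len}, \eqref{eq:bd} and parts (1) and (3) of Lemma~\ref{lem:q}, the cost of $\tilde G_u$ is at most $C/R$.

Cauchy's formula holds, with nontangential boundary values, for bounded holomorphic functions on a Jordan domain with rectifiable boundary~\cite[Chapter 10]{duren}. Apply it on $U\cap\{|\zeta|<r\}$ and let $r\to\infty$. The integrand below is $O(|\zeta|^{-2})$, so the outer arcs contribute nothing in the limit, and
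\[
\frac1{2\pi i}\int_{\partial U}\frac{q(\zeta)\,d\zeta}{(\zeta-u)(\zeta-z)}=\frac{q(u)-q(z)}{u-z}\qquad(|z|\le1).
\]
Therefore $\tilde G_u(z)=G_u(z)\,(1-q(z)/q(u))$.

Now replace $G_u$ by $\tilde G_u$ for $u\in\Gamma$ on the right side of~\eqref{eq:one}. The result is a function $\hat f$ of bounded cost, and
\[
1-\hat f(z)=\frac{q(z)}{2\pi i}\int_\Gamma\frac{(R/u)^J}{\psi(u)q(u)}\,G_u(z)\,du .
\]
The right side is holomorphic near $|z|\le2$. There $|G_u(z)|\le C/R$, so it is bounded by $Ce^{-cT_0}$. Cauchy's coefficient estimates give $\|1-\hat f\|_1\le2Ce^{-cT_0}$. Decreasing the constant in $T(R)$ and increasing $R_0$ completes the proof. \qed

\section{Proof of the lower bounds in Theorem~\ref{thm:main}}

The Poisson channel can be simulated from the direct channel by replacing each $N_i'$ with a $Poisson(N_i')$ variable. So it suffices to treat the direct channel. Dividing $A$ by its greatest common divisor changes neither the estimation problem nor the numbers $mw$ and $m/t_*$. We thus assume $\gcd A=1$. Put $\kappa=1/(100d)$.

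\subsection{From two priors to a fixed sample size}

Since $n$ is known, the total count could reveal information about the hidden multiplicities. The following reduction conceals it with one heavy symbol.

\begin{lemma}\label{lem:test}
Let $k$ be sufficiently large and $\Delta\ge k^{-1/4}$. Let $\nu_+,\nu_-$ be probability measures on $\{0\}\cup\{\lambda\in\mathbb R_+^A:|\lambda|\ge n/k\}$ such that
\[
\int|\lambda|\,d\nu_\pm\le\frac nk,\qquad\|\hat\nu_+-\hat\nu_-\|_1\le\frac1k,\qquad|\nu_+(\{0\})-\nu_-(\{0\})|\ge\Delta .
\]
If $\varepsilon\le\kappa\Delta/5$, then no estimator using $n$ samples has $\Pr(|\hat S-S|\ge\varepsilon k)\le0.1$ under all laws obeying~\eqref{eq:model}.
\end{lemma}

\begin{proof}
Let $k_1=\lfloor\kappa k\rfloor$. Under hypothesis $\pm$, draw $\lambda^{(1)},\dots,\lambda^{(k_1)}$ independently from $\nu_\pm$. Put $W=\sum_i|\lambda^{(i)}|/n$, so that $\E W\le\kappa$. If $W\le1/2$, create \emph{light} symbols with $\Pr(X=i,\Theta=j)=\lambda^{(i)}_j/n$. Give the remaining mass to one \emph{heavy} symbol, and draw its conditional law of $\Theta$ uniformly from the probability simplex on $A$. This joint law obeys~\eqref{eq:model}. If $W>1/2$, which has probability at most $2\kappa$, use a single symbol with $\Theta\equiv m$.

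Let $V_j$ be the number of all samples with $\Theta_l=j$. The heavy count equals $\sum_jjV_j$ minus the sum of the light counts. It therefore suffices to compare the laws of the pair (light counts, $V$) under the two hypotheses.

Condition on the $\lambda^{(i)}$, with $W\le1/2$, and on the light samples. Let $n_1$ be the number of light samples. A multinomial vector with a uniformly random parameter is uniform over all weak compositions. So the contribution of the heavy symbol to $V$ is uniform over the weak compositions of $n-n_1$ into $|A|$ parts. Thus $V$ is uniform on a subset of the weak compositions of $n$, of relative size
\[
\prod_{l=1}^{|A|-1}\frac{n-n_1+l}{n+l}\ge1-\frac{dn_1}n .
\]
We now modify the law of the pair in three steps.
\begin{enumerate}
\item Replace $V$ by an independent uniform weak composition of $n$. This costs at most $d\kappa$ in total variation.
\item Replace $n_1\sim Binomial(n,W)$ by a $Poisson(nW)$ variable. This costs at most $\kappa$.
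\item Use the same recipe on the event $W>1/2$. This costs at most $2\kappa$.
\end{enumerate}
After these steps, the light counts are i.i.d.\ with generating function $\hat\nu_\pm$ and independent of $V$. The two modified laws are within distance $k_1/k\le\kappa$. So the two laws of the observed histogram are within distance $(2d+7)\kappa\le0.09$.

When $W\le1/2$, we have $S=1+\#\{i:\lambda^{(i)}\ne0\}$. By Chebyshev's inequality, $S$ is within $\kappa\Delta k/5$ of $1+k_1(1-\nu_\pm(\{0\}))$ except with probability $2\kappa+o(1)$. These two centers differ by at least $k_1\Delta>4\kappa\Delta k/5$. A successful estimator would therefore give a test whose two error probabilities are each at most $0.12+o(1)$. Their sum must be at least $0.91$, a contradiction.
\end{proof}

\subsection{Construction of the priors}

Since $n^*$ is nonincreasing in $\varepsilon$, and $\log\frac1\varepsilon\asymp\log k$ for $1/k\le\varepsilon\le k^{-1/4}$, we may assume $\varepsilon\ge k^{-1/4}$. With $C_0$ from Theorem~\ref{thm:mix}, let $\ell$ be the largest integer such that
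\[
Z:=(2C_0+1)^{2\ell}\le\frac\kappa{10\varepsilon}.
\]
For small $\varepsilon_0$ we have $\ell\ge1$ and $\ell\asymp\log\frac1\varepsilon$. Given $n\ge1$, put $R=(\ell k/n)^{1/m}$. We show that $n$ samples are insufficient whenever
\begin{equation}\label{eq:cond}
R\ge R_0\qquad\text{and}\qquad\ell\,T(R)\ge2\log k .
\end{equation}

Take $f$ from Theorem~\ref{thm:mix}, and let $f_0$ be the unit mass at the origin minus $f$. Then $\hat f_0+\hat f=1$. We keep the terms of the binomial expansion of $(f_0+f)^{*2\ell}$ that contain more than $\ell$ factors $f$:
\[
\mu=\sum_{l<\ell}\binom{2\ell}l f_0^{*l}*f^{*(2\ell-l)} .
\]
This measure is supported on $\{|\lambda|\ge\ell R^{-m}\}=\{|\lambda|\ge n/k\}$, and $\|\mu\|_R\le Z$. Each omitted term has at least $\ell$ factors $f_0$. Hence
\[
\|1-\hat\mu\|_1\le e^{-\ell T(R)}(1+C_0)^{2\ell}\le Zk^{-2}\le\tfrac12 .
\]
Write $\mu=\mu_+-\mu_-$ for the Jordan decomposition. Let $\nu_\pm$ be $\mu_\pm/Z$, completed to a probability measure by an atom at the origin. Then $\int|\lambda|\,d\nu_\pm\le R^{-m}\le n/k$. Moreover,
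\[
\|\hat\nu_+-\hat\nu_-\|_1=\frac{\|\hat\mu-\hat\mu(1)\|_1}Z\le\frac2{k^2},\qquad
\nu_-(\{0\})-\nu_+(\{0\})=\frac{\hat\mu(1)}Z\ge\frac1{2Z}\ge\frac{5\varepsilon}\kappa .
\]
So Lemma~\ref{lem:test} applies with $\Delta=5\varepsilon/\kappa$.

Finally, since $1\le\ell\le C\log k$, condition~\eqref{eq:cond} holds for every $n$ with
\[
n\le
\begin{cases}
c\,k\ell\,(\ell/\log k)^{mw/\pi}&\text{in case (a)},\\
c\,k\,(\log\log k)^{-m/t_*}&\text{in case (b)},\\
c\,k\ell&\text{in case (c)}.
\end{cases}
\]
These are the lower bounds of Theorem~\ref{thm:main}. \qed

\end{document}
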